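# Optimally Sparse Wavelet Estimation for Persistent Homology

Claude

*Autonomous unpublished manuscript*

## Abstract

The expected persistence diagram describes the average topology of a random dataset. Häberle, Bravi and Monod showed that a Haar wavelet estimator recovers it at the minimax rate in the optimal partial transport loss $\mathrm{OT}_p^p$. We determine how many wavelet coefficients this requires. For every sample size $N$, coefficient budget $m$ and Hölder smoothness $\alpha\ge0$, we find the minimax risk up to constants and construct a nonnegative Haar estimator attaining the best Haar risk. For diagrams with boundedly many points and $p>1$, order $N^{1/(p+\min(\alpha,p))}$ Haar coefficients are necessary and sufficient for the rate $N^{-1/2}$, and a thresholding rule finds them without knowing $\alpha$. Although Haar wavelets have only one vanishing moment, they are optimal among all representations of the same complexity up to smoothness $\alpha=p$. We also apply the method to Vietoris–Rips and Čech diagrams.

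**Keywords:** Nonlinear approximation; wavelets; minimax estimation; persistence measures.

## 1 Introduction

Persistent homology summarizes a dataset by a *persistence diagram*, which records the scales at which topological features appear and disappear. When the data are random, the mean of the diagram is a measure on a half plane, the *expected persistence diagram* (EPD). The average of $N$ observed diagrams estimates the EPD well, but it retains every point of every diagram. A useful estimator should be both accurate and small.

Häberle et al. (2023) proposed Haar wavelets for this purpose. Their main theorem gives the rate $N^{-1/2}$ when $p>1$ and the diagrams do not accumulate too quickly at the diagonal. However, their estimator ranges over order $N^4$ coefficients, of which order $N\log N$ can be nonzero even for one-point diagrams. Their bound for a thresholded version loses a logarithm, and the number of surviving coefficients is not bounded. They leave open what smoother wavelets could gain.

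In this paper, we strengthen their theorem to an exact trade-off between accuracy and size. Under the same hypotheses, we obtain a rate at least as good with the smallest possible order of Haar coefficients. For example, take $p=3$ and diagrams with boundedly many points. Then order $N^{1/3}$ coefficients suffice for a bounded density, order $N^{1/6}$ suffice for a $C^3$ density, and neither number can be reduced. We also show that smoother wavelets cannot help until the smoothness exceeds $p$, whereas in $L^q$ norms Haar approximation saturates at smoothness one. The reason is that the transport cost is governed by a root of the density, and roots of smooth nonnegative functions have bounded variation.

We work in the framework of Divol and Lacombe (2021a), who proved the minimax rate for the empirical mean and compressed it by quantization. Kernel estimators of the EPD are studied by Chazal and Divol (2019), Wu et al. (2023), and Pegoraro and Beraha (2026), without constraints on size. For probability measures, the approximation error $m^{-p/2}$ is classical in quantization (Graf and Luschgy, 2000), and the histogram error $m^{-(p+\alpha)/2}$ for $\alpha<1$ underlies an estimator of Niles-Weed and Berthet (2022). To our knowledge, the optimality of Haar wavelets for $1<\alpha\le p$, the effect of the diagonal on the required size, and the matching lower bounds are new. We borrow adaptive subdivision from Birman and Solomjak (1967), the selection of dyadic trees from Donoho (1997), and the counting of sign patterns from Warren (1968).

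Section 2 fixes notation. Section 3 states and proves the main theorem and derives the thresholding rule. Section 4 treats diagrams of random point clouds, and Section 5 lists remaining questions.

## 2 Preliminaries

We recall the metric on persistence measures and the Haar system adapted to it.

### 2.1 Persistence Measures

Let $\Omega=\{(t_1,t_2):t_1<t_2\}$, and let $d(x)$ be the Euclidean distance from $x$ to the diagonal $\partial\Omega$. A persistence diagram is a counting measure on $\Omega$. For a nonnegative Radon measure $\mu$ on $\Omega$, put $\mathrm{Pers}_s(\mu)=\int d^s\,\mathrm d\mu$. For two measures with finite $\mathrm{Pers}_p$,
$$\mathrm{OT}_p^p(\mu,\nu)=\inf_\pi\int|x-y|^p\,\mathrm d\pi(x,y),$$
where $\pi$ ranges over measures on $\bar\Omega\times\bar\Omega$ whose marginals agree with $\mu$ and $\nu$ on $\Omega$. Other ground norms change only constants.

The function $\mathrm{OT}_p$ is a metric (Divol and Lacombe, 2021b). Adding plans shows that $\mathrm{OT}_p^p$ is subadditive in the pair $(\mu,\nu)$. For finite measures, Kantorovich–Rubinstein duality on $\bar\Omega/\partial\Omega$ gives
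$$\mathrm{OT}_1(\mu,\nu)=\sup\Big\{\int g\,\mathrm d(\mu-\nu):\ g\text{ is 1-Lipschitz},\ g|_{\partial\Omega}=0\Big\}.\tag{1}$$

We use the coordinates $u=(t_1+t_2)/(\sqrt2R)+1/2$ and $v=(t_2-t_1)/(\sqrt2R)$, and set $\Omega_R=\{0\le u\le1,\ 0<v\le1\}$. After a dilation we may assume $R=1$, so that $d=v$.

### 2.2 Wavelets

For $k,j\ge0$, let $A_k=\{x\in\Omega_R:2^{-k-1}<v\le2^{-k}\}$, and let $\mathcal Q_{k,j}$ be the partition of $A_k$ into $2^{k+1}4^j$ squares of side $2^{-k-j-1}$. We call these squares *dyadic*, and we call those in $\mathcal Q_{k,0}$ *roots*. A dyadic square $Q$ has side $\ell_Q$, and $\mathcal D_j(Q)$ denotes its $4^j$ descendants of generation $j$. The Haar system consists of the indicators of the roots and the three usual wavelets on each dyadic square, all normalized in $L^2$.

A *partition* $\mathcal T$ consists of an integer $K\ge0$ and a division of $\bigcup_{k<K}A_k$ into finitely many dyadic squares. Let $H_{\mathcal T}\mu$ spread the mass $\mu(Q)$ uniformly over each $Q\in\mathcal T$ and vanish elsewhere. This nonnegative measure is the partial Haar expansion of $\mu$ over the roots of these strips and the squares that were split. Each split adds three squares and three wavelets, so the expansion has $|\mathcal T|$ terms.

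There are at most $8^m$ partitions with $|\mathcal T|\le m$. Indeed, $K\le m/2$, and given $K$, it suffices to record whether each of at most $4m/3$ squares is split.

**Hölder Functions.** For $\alpha>0$, put $r=\lceil\alpha\rceil$. On the unit interval or square, let $\|f\|_{C^\alpha}$ be the maximum of the sup norms of the derivatives of order at most $r-1$ and the $(\alpha-r+1)$-Hölder constants of those of order $r-1$. Set $\|f\|_{C^0}=\|f\|_\infty$, with no continuity required.

**Lemma 1** (Colombini et al., 1983, Lemma 1). *Let $\alpha>1$, and let $f\ge0$ on $[0,1]$ satisfy $\|f\|_{C^\alpha}\le1$. Then the total variation of $f^{1/\alpha}$ is bounded by a constant depending only on $\alpha$.*

## 3 Sparse Minimax Estimation of the Expected Persistence Diagram

We first determine the best risk for a given budget, and then let the data choose the budget.

### 3.1 Framework

Fix $1\le p<\infty$, $0\le s<p$ and $M,B>0$. We observe independent $\mu_1,\dots,\mu_N$ with law $P$. We write $\mathbf E(P)=\mathbb E[\mu_1]$ for the EPD and $\bar\mu_N=N^{-1}\sum_i\mu_i$ for the empirical mean. Estimators take values in the nonnegative measures. For a root $Q$, let $f_Q$ be $f|_Q$ with its domain rescaled to the unit square.

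**Definition 2** (Model). For $\alpha\ge0$, the class $\mathcal P_\alpha$ consists of the laws $P$ of measures on $\Omega_R$ such that $\mathrm{Pers}_s(\mu_1)\le M$ almost surely and $\mathbf E(P)$ has a density $f$ with
$$\|f_Q\|_{C^\alpha}\le B2^{ks}\qquad\text{for all }k\ge0,\ Q\in\mathcal Q_{k,0}.$$
The risk of an estimator is $\mathcal R_\alpha(\hat\mu)=\sup_{P\in\mathcal P_\alpha}\mathbb E[\mathrm{OT}_p^p(\hat\mu,\mathbf E(P))]$.

The case $\alpha=0$ is exactly the hypothesis of Häberle et al. (2023), with $B=C^2M$ in their notation. Densities may vanish. In this section, constants in $\lesssim$ and $\asymp$ depend only on $p,s,\alpha,M,B$. Put $a_1(N)=\log_2N$, and $a_p(N)=1$ for $p>1$.

**Theorem 3** (Häberle et al., 2023). *Their Haar estimator $\hat\mu_{\mathrm H}$, a histogram with bins of side of order $N^{-2}$, satisfies*
$$\mathcal R_0(\hat\mu_{\mathrm H})\lesssim\frac{a_p(N)}{\sqrt N}+\frac1{N^{p-s}}.$$

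We measure the size of an estimator in two ways.

**Definition 4** (Size). An estimator is an *$m$-term Haar estimator* if its density is always a combination of at most $m$ Haar functions, which may depend on the data. It has *complexity $m$* if its values lie in a fixed union of at most $8^m$ linear spaces of measures, each of dimension at most $m$.

The second notion covers expansions in any $m$ fixed functions and any estimator that can be stored in $3m$ bits. Up to a constant factor in $m$, it also covers tree-structured $m$-term expansions in any wavelet basis.

### 3.2 Wavelet-Based Estimation

**Constructing the Estimator.** For a measure $\mu$ and a dyadic square $Q$, define
$$\Delta_\mu(Q)=\sum_{S\in\mathcal D_1(Q)}\Big|\mu(S)-\frac{\mu(Q)}4\Big|,\qquad e_\mu(Q)=\ell_Q^p\,\frac{\Delta_\mu(Q)^p}{\mu(Q)^{p-1}},$$
with $e_\mu(Q)=0$ if $\mu(Q)=0$. Note that $\Delta_\mu(Q)\le2\mu(Q)$. The ratio $\Delta_\mu(Q)/\ell_Q$ is comparable to the norm of the three wavelet coefficients on $Q$, so $e_\mu$ weighs these coefficients against the local mass. Put
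$$F_\mu(Q)=\sum_{j\ge0}(j+1)^p\sum_{S\in\mathcal D_j(Q)}e_\mu(S),\qquad \mathcal F(\mu,\mathcal T)=\sum_{Q\in\mathcal T}F_\mu(Q)+\sum_{k\ge K}2^{-kp}\mu(A_k).$$
We have $F_\mu(Q)\lesssim\ell_Q^p\mu(Q)$, and splitting a square never increases $\mathcal F$.

**Pruned Haar Estimator.** Set $\tilde\mu_m=H_{\mathcal T}\bar\mu_N$, where $\mathcal T$ is chosen as follows.

- If $p>1$, then $\mathcal T$ minimizes $\mathcal F(\bar\mu_N,\mathcal T)$ subject to $|\mathcal T|\le m$. The criterion is additive, so dynamic programming on the dyadic trees finds a minimizer.
- If $p=1$, no selection is needed. Put $m'=m\wedge N$ and $K=(\lfloor\log_2m'\rfloor-2)_+$. For $k<K$, divide each root of $A_k$ into $4^j$ equal squares, with $j$ maximal subject to $4^j\le1+m'2^{-k-3}(k+1)^{-2}$.

The construction does not involve $\alpha,s,M$ or $B$. To state its risk, let $\kappa=p+1-s>1$ and
$$\varepsilon_\alpha(m)=\begin{cases}m^{-(p+\alpha)/2}&\text{if }(p+\alpha)/2<\kappa,\\ m^{-\kappa}(\log m)^{1+\kappa}&\text{if }(p+\alpha)/2=\kappa,\\ m^{-\kappa}&\text{if }(p+\alpha)/2>\kappa.\end{cases}$$

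**Theorem 5** (Exact trade-off between accuracy and size). *Let $1\le p<\infty$, $0\le s<p$, $\alpha\ge0$ and $N,m\ge2$.*

*(i) The estimator $\tilde\mu_m$ is a nonnegative $m$-term Haar estimator of complexity $m$, and*
$$\mathcal R_\alpha(\tilde\mu_m)\ \asymp\inf_{\hat\mu\ m\text{-term Haar}}\mathcal R_\alpha(\hat\mu)\ \asymp\ \sqrt{\frac{a_p(N)}N}+\varepsilon_{\alpha\wedge p}(m).$$

*(ii) Over all estimators of complexity $m$,*
$$\inf_{\hat\mu}\mathcal R_\alpha(\hat\mu)\ \asymp\ \sqrt{\frac{a_p(N)}N}+\varepsilon_\alpha(m).$$

**Remark 6** (Comparison with Theorem 3). Take $\alpha=0$, $p>1$ and $s<1+p/2$. Then order $N^{1/p}$ coefficients are necessary and sufficient for the rate $N^{-1/2}$. For all $p$ and $s$, the choice $m=N$ removes the term $N^{-(p-s)}$ from Theorem 3 and replaces $a_p(N)$ by its square root. Comparing (i) with (ii), Haar wavelets have the optimal approximation term exactly when $\alpha\le p$ or $s>1$.

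The upper bounds rest on three lemmas. The first is known, and the second explains the choice of $\mathcal F$.

**Lemma 7** (Divol and Lacombe, 2021a, Lemma 4, with $J\to\infty$). *For measures on $\Omega_R$ with finite $\mathrm{Pers}_p$,*
$$\mathrm{OT}_p^p(\mu,\nu)\lesssim\sum_{k,j\ge0}2^{-(k+j)p}\sum_{Q\in\mathcal Q_{k,j}}|\mu(Q)-\nu(Q)|.$$

**Lemma 8.** *For every such $\mu$ and every partition $\mathcal T$, we have $\mathrm{OT}_p^p(\mu,H_{\mathcal T}\mu)\lesssim\mathcal F(\mu,\mathcal T)$.*

*Proof.* Let $U_S$ be the uniform measure on $S$ with mass $\mu(S)$. We first show that
$$\mathrm{OT}_p^p\Big(U_S,\sum_{S'\in\mathcal D_1(S)}U_{S'}\Big)\lesssim e_\mu(S).\tag{2}$$
Assume $\mu(S)>0$ and put $t=\Delta_\mu(S)/\mu(S)$, so that $e_\mu(S)=\mu(S)(t\ell_S)^p$. If $t\ge1/8$, any coupling inside $S$ proves (2). Otherwise, cut $S$ vertically and then cut each part horizontally, so that the four rectangles have $U_S$-masses $\mu(S')$. Each cut is within $2t\ell_S$ of a midline. The affine maps from the rectangles to the corresponding children move points by $O(t\ell_S)$, which proves (2).

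For $Q\in\mathcal T$, the measures $\sum_{S\in\mathcal D_j(Q)}U_S$ converge to $\mu|_Q$ in $\mathrm{OT}_p$. By subadditivity, the triangle inequality and Hölder's inequality,
$$\mathrm{OT}_p(U_Q,\mu|_Q)\lesssim\sum_{j\ge0}\Big(\sum_{S\in\mathcal D_j(Q)}e_\mu(S)\Big)^{1/p}\lesssim F_\mu(Q)^{1/p}.$$
Sum the $p$th powers over $Q$, and send the mass in the strips $k\ge K$ to the diagonal. ∎

The third lemma is the reason that Haar wavelets remain optimal beyond smoothness one.

**Lemma 9.** *Let $\nu$ have density $f\ge0$ on the unit square, with $\|f\|_{C^\alpha}\le1$ and $0\le\alpha\le p$. For every real $n\ge1$, the square has a partition into at most $n$ dyadic subsquares with*
$$\sum_QF_\nu(Q)\lesssim n^{-(p+\alpha)/2}.$$
*If $\alpha\le1$, the finest uniform partition with at most $n$ squares has this property.*

*Proof.* If $\alpha\le1$, then $e_\nu(S)\lesssim\ell_S^p\Delta_\nu(S)\lesssim\ell_S^{p+2+\alpha}$. Hence $F_\nu(Q)\lesssim\ell_Q^{p+2+\alpha}$, which gives the claim. Now let $1<\alpha\le p$, put $g=f^{1/\alpha}$, and let $\omega(Q)$ be the oscillation of $g$ on the interior of $Q$.

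**Step 1 (Cost of one square).** We claim that
$$F_\nu(Q)\lesssim\ell_Q^{p+2}\,\omega(Q)^\alpha.\tag{3}$$
Let $S\subseteq Q$ be dyadic, let $a$ be the infimum of $g$ on its interior, and write $\omega=\omega(Q)$. If $a\le\omega$, then $e_\nu(S)\lesssim\ell_S^p\nu(S)\lesssim\ell_S^{p+2}\omega^\alpha$. If $a>\omega$, then $\Delta_\nu(S)\lesssim\ell_S^2a^{\alpha-1}\omega$ and $\nu(S)\ge\ell_S^2a^\alpha$. Since $\alpha\le p$,
$$e_\nu(S)\lesssim\ell_S^{p+2}a^{\alpha-p}\omega^p\le\ell_S^{p+2}\omega^\alpha.$$
Summing over descendants gives (3). This step uses no smoothness.

**Step 2 (Total oscillation).** We claim that, for each dyadic length $\ell$,
$$\sum_{Q:\,\ell_Q=\ell}\omega(Q)\lesssim\ell^{-1}.\tag{4}$$
Let $r=\lceil\alpha\rceil$. Draw horizontal and vertical lines at spacing $\ell/r$, so that each $Q$ contains an $r\times r$ grid of crossings. Let $V(Q)$ be the sum of the variations of $g$ along the $2r$ segments inside $Q$. Lemma 1, applied to each of the $2r/\ell$ lines, gives $\sum_QV(Q)\lesssim\ell^{-1}$.

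Let $z$ be the value of $g$ at one crossing in $Q$, and put $\Psi(t)=z^{\alpha-1}t+t^\alpha$. For all $y\ge0$ we have $|y^\alpha-z^\alpha|\asymp\Psi(|y-z|)$, with constants depending only on $\alpha$. Thus $|f-z^\alpha|\lesssim\Psi(V(Q))$ at every crossing in $Q$.

On $Q$, the function $f-z^\alpha$ is within $O(\ell^\alpha)$ of a polynomial of degree less than $r$. By Lagrange interpolation, such a polynomial is bounded on $Q$ by a constant times its maximum on the grid. Hence, throughout $Q$,
$$\Psi(|g-z|)\lesssim|f-z^\alpha|\lesssim\Psi(V(Q))+\ell^\alpha\lesssim\Psi(V(Q)+\ell).$$
Since $\Psi$ is increasing and $\Psi(ct)\ge c\Psi(t)$ for $c\ge1$, we obtain $\omega(Q)\lesssim V(Q)+\ell$. This proves (4).

**Step 3 (Subdivision).** Given $h\in(0,1]$, split squares as long as $\ell_Q^{p+2}\omega(Q)^\alpha>h^{p+2+\alpha}$. There are $O(h^{-2})$ dyadic squares of side at least $h$. A split square of side $\ell<h$ has $\omega(Q)>h(h/\ell)^{(p+2)/\alpha}$. By (4), the number of these is at most a constant times
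$$h^{-2}(\ell/h)^{(p+2)/\alpha-1}.$$
The exponent is positive, so the process ends with at most $c_*h^{-2}$ squares for some constant $c_*$. By (3), their total cost is $O(h^{p+\alpha})$. Take $h=\sqrt{c_*/n}$ if $n\ge c_*$, and use the undivided square otherwise. ∎

*Proof of the upper bounds in Theorem 5.* Let $P\in\mathcal P_\alpha$ and $\nu=\mathbf E(P)$.

**Step 1 (Allocating the budget).** Put $\gamma=(p+\alpha\wedge p)/2$. We show that
$$\min_{|\mathcal T|\le m}\mathcal F(\nu,\mathcal T)\lesssim\varepsilon_{\alpha\wedge p}(m).\tag{5}$$
For $m<8$, the empty partition suffices. Otherwise let $K=\lfloor\log_2m\rfloor-2$. Since $\nu(A_k)\lesssim2^{k(s-1)}$, the strips $k\ge K$ contribute $O(m^{-\kappa})$.

By Lemma 9 and rescaling, a root of $A_k$ can be divided into at most $n$ squares at cost $O(2^{-k(\kappa+1)}n^{-\gamma})$. Take $n=1+w_km2^{-k-2}$, where $w_k>0$ and $\sum_{k<K}w_k\le1$. This uses at most $2^{K+1}+m/2\le m$ squares, and
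$$\mathcal F(\nu,\mathcal T)\lesssim m^{-\gamma}\sum_{k<K}2^{k(\gamma-\kappa)}w_k^{-\gamma}+m^{-\kappa}.\tag{6}$$
Choose $w_k=Z^{-1}2^{k(\gamma-\kappa)/(1+\gamma)}$, where $Z$ normalizes the sum to one. The first term becomes $m^{-\gamma}Z^{1+\gamma}\asymp\varepsilon_{\alpha\wedge p}(m)$, proving (5).

**Step 2 (The case $p>1$).** We use the second moment argument of Häberle et al. (2023). If $g$ vanishes off $A_k$, then $(\int g\,\mathrm d\mu_1)^2\le M2^{(k+1)s}\int g^2\,\mathrm d\mu_1$. Hence
$$\mathbb E\Big|\int g\,\mathrm d(\bar\mu_N-\nu)\Big|\lesssim2^{ks}\|g\|_{L^2}N^{-1/2}.\tag{7}$$
In particular, $\xi_{k,j}=\sum_{Q\in\mathcal Q_{k,j}}|\bar\mu_N(Q)-\nu(Q)|$ satisfies $\mathbb E\xi_{k,j}\lesssim2^{ks+j}N^{-1/2}$. With $\eta_0=\frac12\min(p-s,p-1)$, it follows that
$$\Xi_L:=\sum_{k+j\ge L}(j+1)^p2^{-(k+j)p}\xi_{k,j}\quad\text{satisfies}\quad\mathbb E\,\Xi_L\lesssim2^{-\eta_0L}N^{-1/2}.\tag{8}$$

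The function $(\Delta,w)\mapsto\Delta^p/w^{p-1}$ is Lipschitz on the cone $0\le\Delta\le2w$. Therefore
$$|e_{\bar\mu_N}(S)-e_\nu(S)|\lesssim\ell_S^p\sum_{S'\in\mathcal D_1(S)}|\bar\mu_N(S')-\nu(S')|.$$
If $K\ge L$ and all squares of $\mathcal T$ have side at most $2^{-L-1}$, summation gives
$$|\mathcal F(\bar\mu_N,\mathcal T)-\mathcal F(\nu,\mathcal T)|\lesssim\Xi_L.\tag{9}$$
Every partition qualifies for $L=0$. Lemmas 7 and 8 and the definition of $\tilde\mu_m$ now yield the oracle inequality
$$\mathrm{OT}_p^p(\tilde\mu_m,\nu)\lesssim\min_{|\mathcal T|\le m}\mathcal F(\bar\mu_N,\mathcal T)+\Xi_0\lesssim\min_{|\mathcal T|\le m}\mathcal F(\nu,\mathcal T)+\Xi_0.\tag{10}$$
Together with (5) and (8), this is the upper bound in (i).

**Step 3 (The case $p=1$).** Since $\varepsilon_{\alpha\wedge1}(N)\lesssim N^{-1/2}$, we may assume $8\le m\le N$. The prescribed partition is that of Step 1 with $w_k=\frac12(k+1)^{-2}$. Here $\gamma\le1<\kappa$, so (6) and Lemma 8 give $\mathrm{OT}_1(H_{\mathcal T}\nu,\nu)\lesssim m^{-\gamma}$.

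Each Haar wavelet $\psi$ has mean zero along all lines in one coordinate direction. Integrating in that direction gives a vector field $V_\psi$, supported on the same square, with $|V_\psi|\le1$ and $\int g\psi=-\int\nabla g\cdot V_\psi$ for Lipschitz $g$. By (1),
$$\mathrm{OT}_1(H_{\mathcal T}\bar\mu_N,H_{\mathcal T}\nu)\le\sum_{k<K}\Big(2^{-k}\xi_{k,0}+\int_{A_k}\Big|\sum_\psi V_\psi(x)\int\psi\,\mathrm d(\bar\mu_N-\nu)\Big|\,\mathrm dx\Big),$$
where $\psi$ runs over the retained wavelets. For fixed $x$, only $O(\log N)$ of the vectors $V_\psi(x)$ are nonzero. By orthonormality, both components of $\sum_\psi V_\psi(x)\psi$ have $L^2$ norm $O(\sqrt{\log N})$. By (7), the $k$th summand has expectation $O(2^{-k(1-s)}\sqrt{\log N/N})$. This is summable because $s<1$.

**Step 4 (Higher order).** The upper bound in (ii) remains to be shown for $\alpha>p$. Let $r=\lceil\alpha\rceil$, and suppose $\|f\|_{C^\alpha}\le1$ on the unit square. On a subsquare of side $h$, adding a constant to a Taylor polynomial gives a polynomial $q$ of degree less than $r$ with $f\le q\le f+O(h^\alpha)$. Multiply $q$ by the factor in $[0,1]$ that matches its integral to that of $f$. The result is nonnegative and within $O(h^{2+\alpha})$ of $f$ in $L^1$. Leaving the common mass in place, the transport cost is $O(h^{p+2+\alpha})$.

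Now repeat Step 1 with $\gamma=(p+\alpha)/2$, budget $m/r^2$ and uniform subdivisions. We obtain a fixed space $W$ of piecewise polynomials, of dimension at most $m$, containing a nonnegative $\nu^*$ with $\mathrm{OT}_p^p(\nu^*,\nu)\lesssim\varepsilon_\alpha(m)$. Let $\check\mu$ be a nonnegative element of $W$ that minimizes the $\mathrm{OT}_p$ distance to $\tilde\mu_N$ up to $1/N$. Then
$$\mathrm{OT}_p(\check\mu,\nu)\le2\,\mathrm{OT}_p(\tilde\mu_N,\nu)+\mathrm{OT}_p(\nu^*,\nu)+1/N.$$
The upper bound in (i) with budget $N$ completes the argument. ∎

**Lower Bounds.** The next lemma converts local discrepancies into transport cost. For a function $\phi$ on the unit square, $\phi_S$ denotes its rescaled copy on $S$, extended by zero.

**Lemma 10.** *Fix a Lipschitz function $\phi$ supported in $[1/4,3/4]^2$. For disjoint dyadic squares $S$ with $\nu(S)>0$, put $D_S=|\int\phi_S\,\mathrm d(\mu-\nu)|$. Then*
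$$\mathrm{OT}_p^p(\mu,\nu)\gtrsim\sum_S\ell_S^p\min\Big\{D_S,\frac{D_S^p}{\nu(S)^{p-1}}\Big\}.$$

*Proof.* Take a plan $\pi$ from $\nu$ to $\mu$, and let $t_S$ be the cost of the pairs with an endpoint in $S$. Then $\sum_St_S$ is at most twice the total cost, and $D_S\le\int|\phi_S(x)-\phi_S(y)|\,\mathrm d\pi$. By Hölder's inequality, pairs with $x\in S$ contribute $O(\ell_S^{-1}\nu(S)^{1-1/p}t_S^{1/p})$. Pairs with $x\notin S$ matter only if $y\in S$ and $|x-y|\ge\ell_S/4$, so they contribute $O(\ell_S^{-p}t_S)$. One of the two contributions is at least $D_S/2$, which gives the required bound on $t_S$. ∎

*Proof of the lower bounds in Theorem 5.* Fix a nonzero smooth function $b^+\ge0$ supported in $(1/2,3/4)\times(1/4,3/4)$. Put $b^-(u,v)=b^+(1-u,v)$ and $\phi=b^+-b^-$. Then $\int\phi=0$, $\int u\phi>0$ and $\pm\int\phi b^\pm>0$. Throughout, $c_0>0$ is small enough that the laws constructed belong to $\mathcal P_\alpha$.

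**Step 1 (A family of squares).** Let $\gamma=(p+\alpha)/2$ and $n=100m$. Give $S\in\mathcal Q_{k,j}$ the weight $2^{-k(\kappa+1)}4^{-j(\gamma+1)}$. There are $n$ disjoint squares, each of weight $\gtrsim\varepsilon_\alpha(m)/m$:

- If $\gamma<\kappa$, take them from $\mathcal Q_{0,j}$ with $4^j\asymp n$.
- If $\gamma>\kappa$, take them from $\mathcal Q_{k,0}$ with $2^k\asymp n$.
- If $\gamma=\kappa$, take them from the families $\mathcal Q_{k,j_k}$ with $k<\frac12\log_2n$ and $2^k4^{j_k}\asymp n/\log n$.

For $\sigma\in\{\pm1\}^n$, let $\nu_\sigma$ have density $c_02^{ks-j\alpha}b_S^{\sigma_S}$ on each chosen $S\in\mathcal Q_{k,j}$, and zero elsewhere. The point mass at $\nu_\sigma$ belongs to $\mathcal P_\alpha$. Moreover, $\ell_S^p\nu_\sigma(S)$ is comparable to the weight of $S$, and $\sigma_S\int\phi_S\,\mathrm d\nu_\sigma\asymp\nu_\sigma(S)$.

**Step 2 (Estimators of complexity $m$).** Associate to a measure $\mu$ the signs of the $n$ numbers $\int\phi_S\,\mathrm d\mu$, counting zero as positive. By Sauer's lemma, a linear space of dimension at most $m$ produces at most $(en/m)^m$ sign vectors. The estimator therefore produces at most $(800e)^m$.

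By Hoeffding's inequality, a Hamming ball of radius $n/4$ has at most $2^ne^{-n/8}$ elements. Since $800e<e^{100/8}$, some $\sigma$ differs from all these sign vectors in more than $n/4$ places. At each such place, $D_S\gtrsim\nu_\sigma(S)$. Lemma 10 gives $\mathrm{OT}_p^p(\mu,\nu_\sigma)\gtrsim\varepsilon_\alpha(m)$ for every value $\mu$ of the estimator.

**Step 3 (Haar estimators).** A Haar function is constant on a dyadic square unless it is supported inside that square. Thus any $m$-term Haar sum $\mu$ has $\int\phi_S\,\mathrm d\mu=0$ on at least $n-m$ of the chosen squares. Lemma 10 gives the lower bound $\varepsilon_\alpha(m)$ against any fixed $\nu_\sigma$.

If $\alpha>p$, choose the squares of Step 1 with $\gamma=p$ instead. Let $\nu$ have density $f$ with $f_Q=c_02^{ks}(1+u)$ on every root $Q$ of $A_k$. If $\mu$ has constant density on $S\in\mathcal Q_{k,j}$, then $D_S\asymp2^{-j}\nu(S)$. In Lemma 10, this square contributes order $\ell_S^p2^{-jp}\nu(S)$, which is comparable to its weight. Hence $\mathrm{OT}_p^p(\mu,\nu)\gtrsim\varepsilon_p(m)$.

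**Step 4 (Sampling error).** The bound $N^{-1/2}$, known from Divol and Lacombe (2021a) for their models, follows here from two hypotheses. Let $\lambda$ be $c_0$ times Lebesgue measure on a root $Q_0$ of $A_0$. Let $\mu_1$ equal $\lambda$ with probability $\theta$, and zero otherwise. The two samples corresponding to $\theta=1/2$ and $\theta=1/2+1/(4\sqrt N)$ have total variation distance at most $1/2$, by Pinsker's inequality. The EPDs differ in mass by order $N^{-1/2}$, and this mass must travel at least $1/2$ to reach the diagonal. Le Cam's lemma gives $\mathcal R_\alpha(\hat\mu)\gtrsim N^{-1/2}$ for every estimator.

**Step 5 (The logarithm for $p=1$).** We may assume $N$ is large. Now let $n=\lfloor N^{1/(1+\alpha)}\rfloor$. For a signed measure of mass zero on $Q_0$, let $\|\cdot\|$ be the supremum of its integrals against 1-Lipschitz functions. A 1-Lipschitz function on $Q_0$ that vanishes at its center extends to one that vanishes on $\partial\Omega$. Thus (1) gives $\mathrm{OT}_1(\nu,\nu')\ge\|\nu-\nu'\|$ for measures of equal mass on $Q_0$.

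For independent uniform points $X_i^\pm\in Q_0$, the matching theorem of Ajtai et al. (1984) states that
$$\mathbb E\Big\|\frac1n\sum_{i\le n}(\delta_{X_i^+}-\delta_{X_i^-})\Big\|\ge c_1\sqrt{\frac{\log n}n}.$$
Inserting independent uniform signs $\sigma_i$ does not change the left side. Fix a small $\vartheta\in(0,1)$, and choose $j$ with $\vartheta\log n\le n4^{-j}<4\vartheta\log n$. By Chernoff's bound, with probability at least $1-1/n$ every square of $\mathcal D_j(Q_0)$ contains at most $16\log n$ points. Since the norm is at most one, we can fix such a realization whose average norm over $\sigma$ is at least $\frac12c_1\sqrt{\log n/n}$.

Replace $\delta_{X_i^\pm}$ by the probability measure $\lambda_i^\pm$ with density proportional to $b_S^+$, where $S\in\mathcal D_j(Q_0)$ contains $X_i^\pm$. The norm changes by at most $3\sqrt{\vartheta\log n/n}$. For $\vartheta$ small,
$$\mathbb E_\sigma\Big\|\frac1n\sum_i\sigma_i(\lambda_i^+-\lambda_i^-)\Big\|\gtrsim\sqrt{\frac{\log n}n}.\tag{11}$$
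By the occupancy bound, $\lambda_0=\Lambda\,\mathrm{Leb}|_{Q_0}-\frac1{2n}\sum_i(\lambda_i^++\lambda_i^-)$ is nonnegative for some constant $\Lambda$.

Put $t=\frac14\sqrt{n/N}$. Under $P_\sigma$, draw $I$ uniformly from $\{1,\dots,n\}$, draw a sign $Y$ with mean $t\sigma_I$, and output $c_0(\lambda_0+\lambda_I^Y)$. Then
$$\mathbf E(P_\sigma)=c_0\Big(\Lambda\,\mathrm{Leb}|_{Q_0}+\frac t{2n}\sum_i\sigma_i(\lambda_i^+-\lambda_i^-)\Big).$$
Its density has Hölder norm $O(c_0(1+t2^{j\alpha}))=O(c_0)$ on $Q_0$, because $4^j\le n$. Hence $P_\sigma\in\mathcal P_\alpha$.

Give $\sigma$ the uniform prior and reveal all pairs $(I,Y)$. Let $\sigma'$ be a conditionally independent draw from the posterior, and put $\zeta_i=\mathbf 1\{\sigma_i\ne\sigma_i'\}$. Flipping $\sigma_i$, $\sigma_i'$ and every $Y$ with label $i$ preserves the joint law, so $\zeta$ is independent of $\sigma$. Samples whose parameters differ in one sign have Kullback–Leibler divergence at most $4Nt^2/(n(1-t^2))\le4/15$. By Pinsker's inequality, every test of $\sigma_i$ errs with probability at least $1/4$. Thus the common value of the $\mathbb E\zeta_i$ is at least $1/4$.

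By the triangle inequality, the Bayes risk is at least
$$\frac12\mathbb E\|\mathbf E(P_\sigma)-\mathbf E(P_{\sigma'})\|=\frac{c_0t}2\,\mathbb E\Big\|\frac1n\sum_i\zeta_i\sigma_i(\lambda_i^+-\lambda_i^-)\Big\|.$$
Jensen's inequality in $\zeta$ and (11) bound this below by a multiple of $t\sqrt{\log n/n}\asymp\sqrt{\log N/N}$.

Finally, the risk is at least the larger of the sampling and approximation bounds, and hence at least half their sum. ∎

**Remark 11** (Fixed coefficients and atoms). The selection of coefficients matters even on Hölder classes. Fix $m$ Haar functions in advance, and divide $Q_0$ into between $2m$ and $8m$ equal dyadic squares. In some column, all these functions are constant on at least half of the squares. Take $f=c_0(u-u_0)^2$, where $u_0$ is the left edge of that column. On those squares $D_S\asymp\nu(S)\asymp\ell_S^4$, so Lemma 10 gives an error $\gtrsim m^{-(p+3)/2}$. This is polynomially worse than Theorem 5 when $s<1$ and $\alpha\wedge p>3$. Similarly, Lemma 10 applied to $b^+$ shows that $m$ atoms incur an error $\gtrsim m^{-p/2}$ whenever the density is bounded below on some square.

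**Thresholding Haar Estimator.** The best budget depends on the unknown smoothness. For $p>1$, fix any $\tau>0$, let $\mathcal T$ be a smallest partition with
$$\mathcal F(\bar\mu_N,\mathcal T)\le\tau/\sqrt N,$$
and set $\tilde\mu^\tau=H_{\mathcal T}\bar\mu_N$. Such a partition exists because $F_\mu(Q)\lesssim\ell_Q^p\mu(Q)$. With $\gamma=(p+\alpha\wedge p)/2$, define $m_N=N^{1/(2(\gamma\wedge\kappa))}$, multiplied by $(\log N)^{1+1/\kappa}$ if $\gamma=\kappa$.

**Corollary 12** (Adaptive optimal sparsity). *Let $p>1$. There are $c,\eta>0$, independent of $N$, such that $\mathcal R_\alpha(\tilde\mu^\tau)\le cN^{-1/2}$ and, for each $P\in\mathcal P_\alpha$, the estimator $\tilde\mu^\tau$ has at most $cm_N$ terms with probability at least $1-cN^{-\eta}$.*

*Conversely, for each $A>0$ there is $c_A>0$ such that the following holds for large $N$. Any Haar estimator with risk at most $AN^{-1/2}$ has, under some $P\in\mathcal P_\alpha$, more than $c_Am_N$ terms with probability at least $1/2$.*

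*Proof.* The risk bound follows from Lemmas 7 and 8 and (8). Let $m\ge16$ be a sufficiently large constant multiple of $m_N$. The partition constructed for (5) then has $\mathcal F(\nu,\mathcal T)\le\tau/(2\sqrt N)$. Refine it until all sides are at most $2^{-L-1}$, where $L=\lfloor\frac12\log_2m\rfloor\le K$. This adds at most $4m$ squares and does not increase $\mathcal F$. By (8), (9) and Markov's inequality, the refined partition meets the empirical constraint with probability $1-O(2^{-\eta_0L}/\tau)$.

For the converse, Step 3 of the lower bound gives one EPD at cost $\gtrsim\varepsilon_{\alpha\wedge p}(m)$ from every nonnegative $m$-term Haar sum. For $m=\lfloor c_Am_N\rfloor$ with $c_A$ small, this cost exceeds $2A/\sqrt N$. Apply Markov's inequality. ∎

## 4 An Application: Diagrams of Random Point Clouds

For standard geometric filtrations, the approximation order $m^{-p}$ holds without assuming that the density of the EPD is bounded or continuous.

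Let $\mathbb X$ be a cube or a compact connected real-analytic submanifold of a Euclidean space. Let $X\in\mathbb X^n$ be a point cloud with a real-analytic joint density, for example a uniform sample from a torus. Let $P$ be the law of its Vietoris–Rips or Čech diagram in a fixed positive degree, and choose $R$ so that all diagrams lie in $\Omega_R$. We assume that $\mathbf E(P)$ has a Lebesgue density; see Chazal and Divol (2019) for this property.

**Theorem 13.** *For $p>1$, with constants depending on $P$, $p$, $R$ and $\tau$,*
$$\mathbb E[\mathrm{OT}_p^p(\tilde\mu_m,\mathbf E(P))]\lesssim N^{-1/2}+m^{-p}.$$
*Moreover, $\tilde\mu^\tau$ has expected loss $O(N^{-1/2})$ and uses $O(N^{1/(2p)})$ coefficients with probability tending to one.*

A function is *constructible* if it is a finite sum of products of globally subanalytic functions and logarithms of positive such functions. We use three known facts.

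- Parametric integrals of bounded, compactly supported, globally subanalytic functions are constructible (Comte et al., 2000).
- The set of finite $q$ for which a constructible function lies in $L^q$ is open (Cluckers and Miller, 2013, Theorem 1.2).
- Constructible functions are definable in $\mathbb R_{\mathrm{an,exp}}$, which is o-minimal (van den Dries and Miller, 1994).

*Proof.* Write $\nu=\mathbf E(P)$.

**Step 1 (Sampling error).** The number of points in a diagram is bounded by a constant $M$, so $\mathbb E|\bar\mu_N(Q)-\nu(Q)|\le\sqrt{M\nu(Q)/N}$. The Cauchy–Schwarz inequality gives $\mathbb E\xi_{k,j}\lesssim2^{k/2+j}N^{-1/2}$. Hence (8)–(10) hold with $1/2$ in place of $s$. By (10) and the proof of Corollary 12, it suffices to find a partition with $K=\lceil\log_2m\rceil$, $O(m)$ squares and $\mathcal F(\nu,\mathcal T)\lesssim m^{-p}$.

**Step 2 (Structure of the density).** The number of diagram points in $(-\infty,t_1]\times(-\infty,t_2]$ is determined by the ordering of $t_1$, $t_2$ and the filtration values. It is therefore a bounded semialgebraic function of $(X,t_1,t_2)$. Integrating in finitely many analytic charts shows that the distribution function $G$ of $\nu$ is constructible on a box containing $\Omega_R$. Off a closed subanalytic null set, $G$ is $C^2$ with constructible derivatives. Thus $f=\partial_1\partial_2G$, extended by zero, is a constructible density of $\nu$. In particular, $f\in L^{1+a}$ for some $a>0$.

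Put $g=f^{1/p}$. By o-minimal cell decomposition and monotonicity, the boundary of $\{g>z\}$ is a union of a bounded number of points, vertical segments and monotone graphs, uniformly in $z$. It therefore meets the interiors of $O(1/\ell)$ dyadic squares of side $\ell$.

**Step 3 (Subdivision).** Starting from the $O(m)$ roots with $k<K$, split $Q$ as long as $F_\nu(Q)>m^{-p-1}$. It remains to show that there are $O(m)$ splits. There are $O(m)$ dyadic squares of side $\ell\ge m^{-1/2}$. For $\ell\le1/m$, the bound $F_\nu(Q)\lesssim\ell^p\nu(Q)$ allows $O(m(m\ell)^p)$ splits, and these counts sum to $O(m)$.

In the remaining range, write $\ell=\rho m^{-1/2}$ with $\rho<1$. By (3) with $\alpha=p$, the oscillation of $g$ on a split square exceeds a number $t$ with $t\ell\asymp m^{-1}\rho^{-2/p}$. Fix $y>0$. If the infimum of $g$ on the interior of this square is at most $y$, then that interior meets the boundary of $\{g>z\}$ for all $z$ in a subinterval of $[0,y+t]$ of length $t$. Integrating in $z$ shows that there are $O((y+t)/(t\ell))$ such squares. Since $f\in L^{1+a}$, only $O(y^{-p(1+a)}\ell^{-2})$ squares have infimum greater than $y$. The number of splits of side $\ell$ is therefore at most a constant times
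$$\ell^{-1}+m\,y\rho^{2/p}+m\,y^{-p(1+a)}\rho^{-2}.$$
Take $y=\rho^{-\beta}$ with $2/(p(1+a))<\beta<2/p$. The last two terms are then $m$ times positive powers of $\rho$. Summing over dyadic $\ell\in(m^{-1},m^{-1/2})$ gives $O(m)$. ∎

A nonzero constructible density is bounded below on some square. By Remark 11, quantization therefore needs order $m^2$ atoms to reach the approximation error $m^{-p}$ that $m$ Haar coefficients achieve here.

## 5 Discussion

We have determined the minimax risk for the expected persistence diagram jointly in the sample size and the number of coefficients. Finite smoothness does not improve the sampling error, but it reduces the size of an optimal estimator. Haar wavelets capture all of this reduction up to smoothness $p$, provided their coefficients are weighed against the local mass and selected along a tree. The same selection preserves nonnegativity and avoids a logarithmic loss from thresholding.

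As in the earlier work, our model contains laws of general persistence measures, and the lower bounds use this freedom. We have not optimized constants or tested the estimators numerically, and our data-driven choice of the budget is limited to $p>1$. For $\alpha>p$, the optimal estimator uses polynomials of degree close to $\alpha$. It remains open how much smoothness can be exploited by wavelets with a fixed number of vanishing moments greater than one.
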